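# Optimality Threshold and Exact Rank Exponent for Nuclear Norm Completion under Staggered Adoption

Claude

*Autonomous unpublished manuscript*

## Abstract

Nuclear norm penalization is a standard way to impute counterfactuals in panel data. There the missing entries form a staircase, because a treated unit stays treated. Whether the estimator is rate-optimal for such patterns has been open. We answer this question in terms of one parameter $\theta$, the product of the norms of the weights that express treated units through controls and late periods through early ones. For an $n\times m$ matrix of rank $r$ and noise level $\sigma$, the estimator attains the minimax squared Frobenius error $\sigma^2r(n+m)$ when $\theta<1/\sqrt2$. This needs no randomness of the design, incoherence or signal strength. When $1/\sqrt2<\theta<1$, the estimator is suboptimal however it is tuned: in its worst-case error, $r$ is replaced by $r^{(4/\pi)\arcsin\theta+o(1)}$. The upper bounds rest on a weighted inequality between positive and nilpotent matrices. As a consequence, rescaling the treated rows restores the optimal rate for every $\theta$.

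## 1 Introduction

Nuclear norm penalization is a basic tool for learning a low-rank matrix from some of its entries. Let $M\in\mathbb R^{n\times m}$ have rank at most $r$, and suppose that $Y=M+E$ is observed on a set $\Omega$. The estimator is
$$\widehat M_\lambda\in\arg\min_A\ \tfrac12\|(Y-A)_\Omega\|_F^2+\lambda\|A\|_1,\qquad\lambda>0,\tag{1}$$
where $\|\cdot\|_1$ is the nuclear norm. For random $\Omega$, estimators of this type are minimax optimal up to logarithms (Koltchinskii et al., 2011; Negahban & Wainwright, 2012).

Athey et al. (2021) proposed (1) for causal panel data. Rows are units, columns are periods, and an entry is missing from the moment its unit adopts a treatment. This pattern is called *staggered adoption*. The theory for random $\Omega$ does not cover it, since the observed entries are not a representative sample of the missing ones. Yan & Wainwright (2024, Section 1) point out that no optimality guarantee is known for nuclear norm methods in this setting.

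We assume that the treated rows of $M$ are linear combinations of the control rows, with a weight matrix of spectral norm at most $u$. Likewise, the late columns are combinations of the pre-treatment columns, with norm at most $v$. Put $\theta=uv$. Constants below may depend on $u$ and $v$. We study three questions.

**Q1: Does the error on the observed entries control the error on the missing entries?**

The usual dual certificate argument controls the unobserved error in nuclear norm. Converting that bound to Frobenius norm loses a factor $\sqrt r$, and optimality depends on whether this loss is real. We determine the norms in which nothing is lost.

**Theorem 1.1 (Informal).** *Let $1<p\le2$. If $\theta<\sin\frac{\pi}{2p}$, the Schatten $p$-norm of $\widehat M_\lambda-M$ is at most a dimension-free constant times that of its observed part. If $\theta>\sin\frac{\pi}{2p}$, no such constant exists.*

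**Q2: Is the nuclear norm estimator rate-optimal under staggered adoption?**

**Theorem 1.2 (Informal).** *Under independent $\sigma$-sub-Gaussian noise, the worst-case error of the best-tuned estimator (1) is as follows.*

| Range of $\theta$ | Squared Frobenius error | Status |
|---|---|---|
| $\theta<1/\sqrt2$ | $\sigma^2\,r\,(n+m)$ | minimax optimal |
| $1/\sqrt2<\theta<1$ | $\sigma^2\,r^{(4/\pi)\arcsin\theta+o(1)}\,(n+m)$ | suboptimal by a power of $r$ |
| $\theta>1$ | unbounded, already for $r=1$ | inconsistent |

For example, $\theta=\sqrt3/2$ gives $r^{4/3+o(1)}$. The upper bounds hold even if the adoption times are chosen after seeing the noise. The lower bounds hold even if $\lambda$ is chosen with knowledge of $M$. The middle phase is caused by staggering: it is absent when all treated units adopt at once.

**Q3: Can the estimator be repaired above the threshold?**

Multiplying the treated rows by a constant multiplies $\theta$ by the same constant. Theorem 1.2 therefore yields a single convex program that attains the optimal rate for every $\theta$ (Section 5).

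## 2 Related Work

**Completion of causal panels.** The bound of Athey et al. (2021) is for random adoption times. It depends inversely on the smallest probability that a unit is never treated, which is zero in a fixed design. Choi & Yuan (2023) prove entrywise bounds for (1) in fixed designs. They assume incoherence, a lower bound on the signal, and far fewer than $\min(n,m)/r$ missing entries, and they handle larger patterns by solving many small problems. Bai & Ng (2021), Agarwal et al. (2023) and Yan & Wainwright (2024) analyze other estimators under signal strength conditions. Bordino et al. (2026) study linear functionals of multilayer panels.

**A single missing block.** Cai et al. (2016) and Simchowitz et al. (2023) give estimators for one missing block under spectral conditions. Our class of matrices is the finite form of the change-of-covariance assumption in the latter paper. Capponi & Stojnic (2023, 2024) use dual certificates and free probability to find phase transitions and residual errors of nuclear norm minimization for one block. We use a certificate of that kind, and we claim no novelty for the threshold $\theta=1$.

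**Triangular matrices.** The real and imaginary parts of a nilpotent matrix have comparable Schatten $p$-norms for $1<p<\infty$ (Matsaev's theorem; see Gohberg & Krein, 1970). The sharp constants are due to Pichorides (1972) for functions and Long (2026) for operators. The angle $\pi/(2p)$ and the use of sector-valued analytic functions as extremal examples come from this literature. Our Lemma A.1 is a weighted inequality of the same family, which we prove directly.

Our results go beyond the earlier guarantees for (1) in two ways. First, they give the optimal rate, without logarithms, for arbitrary adoption times with a constant fraction of the entries missing. Second, they locate where optimality ends and give the exact exponent of the loss.

## 3 Notation

### 3.1 Basic Notation

Matrices are real. We write $\|A\|_p$ for the Schatten $p$-norm, $\|A\|_F=\|A\|_2$, $\|A\|$ for the spectral norm, and $|A|=(A^\top A)^{1/2}$. If $A=P\Sigma Q^\top$ is a compact singular value decomposition, then $\operatorname{sgn}A=PQ^\top$. By Watson (1992),
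$$\partial\|A\|_1=\{\operatorname{sgn}A+W:\ A^\top W=0,\ WA^\top=0,\ \|W\|\le1\}.$$
Hence every $Z\in\partial\|A\|_1$ satisfies
$$\|Z\|\le1,\qquad Z^\top A=A^\top Z=|A|,\qquad Z|A|=A.\tag{2}$$
Unless stated otherwise, $C$ and $c$ are positive constants depending only on $u,v$.

### 3.2 Staggered Adoption

**The pattern.** Split the rows into $n_1$ control units followed by $n_2$ other units. Split the columns into $m_1$ pre-treatment periods followed by $m_2$ later periods. The corresponding blocks of a matrix $A$ are $A_{11},A_{12},A_{21},A_{22}$.

Unit $i$ is observed up to time $t_i\in\{m_1,\dots,m\}$, with $t_i=m$ for controls. Thus
$$\Omega=\{(i,t):t\le t_i\},$$
and its complement $\Gamma$ lies in block $(2,2)$. The matrix $A_\Omega$ agrees with $A$ on $\Omega$ and is zero elsewhere, and $A_\Gamma=A-A_\Omega$.

**The signal.** For $u,v>0$, let $\mathcal M(u,v)$ consist of the matrices
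$$M=\begin{pmatrix}I\\U\end{pmatrix}M_{11}\begin{pmatrix}I&V\end{pmatrix},\qquad\|U\|\le u,\quad\|V\|\le v.$$
We put
$$\theta=uv,\qquad\gamma=\sqrt{(1+u^2)(1+v^2)},\qquad s_p=\sin\frac\pi{2p},$$
and $\beta=\frac2\pi\arcsin\theta$ when $\theta\le1$.

**The noise.** We call $E$ *$\sigma$-sub-Gaussian* if its entries are independent and $\mathbb Ee^{xE_{it}}\le e^{x^2\sigma^2/2}$ for all real $x$. The entries need not be identically distributed.

**Minimal completions.** A matrix $\widehat M$ is *$\Gamma$-minimal* if some $Z\in\partial\|\widehat M\|_1$ has $Z_\Gamma=0$. Equivalently, no change of its entries in $\Gamma$ lowers its nuclear norm. Every solution of (1) is $\Gamma$-minimal, since the optimality condition is
$$(\widehat M_\lambda-M)_\Omega=E_\Omega-\lambda Z,\qquad Z\in\partial\|\widehat M_\lambda\|_1.\tag{3}$$

## 4 Error Bounds under Staggered Adoption

### 4.1 Extrapolation Bound

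The following deterministic result implies Theorem 1.1.

**Theorem 4.1.** *Let $1<p\le2$. If $\theta<s_p$, then for every staggered pattern, every $M\in\mathcal M(u,v)$ and every $\Gamma$-minimal $\widehat M$,*
$$\|\widehat M-M\|_p\le\frac{C}{(s_p-\theta)^2}\,\|(\widehat M-M)_\Omega\|_p .$$
*If $\theta>s_p$, the ratio of these two norms is unbounded over all dimensions, even among solutions of (1).*

**Proof idea.** Compress $|\widehat M|$ to a subspace of the kernel of $M$. Up to the observed error, this positive matrix is the sum of two terms. One is damped by $V$. The other is the product of a matrix supported on $\Omega$ and a matrix supported on $\Gamma$, and the staircase shape makes it nilpotent. A positive matrix is at relative distance at least $s_p$ from all nilpotent matrices in a suitable weighted norm. Using this for both rows and columns gives a contraction when $\theta<s_p$. The bound is proved in Appendix A and its sharpness in Appendix C.3.

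**Remark 4.2.** The theorem assumes nothing about rank. It also applies if the squared loss in (1) is replaced by any function of the observed entries.

### 4.2 Upper Bound on the Estimation Error

**Theorem 4.3.** *Let $\theta<1$, and let $M\in\mathcal M(u,v)$ have rank at most $r$, where $r\ge1$. Put $C_1=2(1+2\gamma)/(1-\theta)$. If $\lambda\ge C_1\|E_\Omega\|$, every solution of (1) satisfies*
$$\|\widehat M_\lambda-M\|_F^2\le C\lambda^2\cdot\begin{cases}r,&\theta<1/\sqrt2,\\ r^{2\beta}\log^4(er),&1/\sqrt2\le\theta<1.\end{cases}$$
*If $E$ is $\sigma$-sub-Gaussian, then with probability at least $1-\delta$ the choice*
$$\lambda=6C_1\sigma\sqrt{n+m+\log(1/\delta)}$$
*meets the condition simultaneously for all adoption times $(t_i)$.*

**Proof idea.** A dual certificate shows that the observed error has Schatten $p$-norm $O(\lambda r^{1/p})$. We then apply Theorem 4.1 with $p$ as large as the threshold allows. This is $p=2$ in the first case and $p$ just below $1/\beta$ in the second. The proof is in Appendix B.

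**Remark 4.4.** The class $\mathcal M(u,v)$ contains every matrix supported on block $(1,1)$. Under i.i.d. Gaussian noise, estimating such a matrix of rank $r\le\min(n_1,m_1)$ has minimax squared error of order $\sigma^2r(n_1+m_1)$ (Candès & Plan, 2011). So the first rate is optimal when the controls and the pre-treatment periods are constant fractions of the panel.

**Remark 4.5.** Suppose $\Gamma$ is the whole block $(2,2)$. Then the nilpotent matrices in Appendix A are zero, and that proof works with $1$ in place of $s_p$. The rate $r\lambda^2$ therefore holds for all $\theta<1$ in this case.

### 4.3 Lower Bound on the Estimation Error

Together with Theorem 4.3, the next result implies Theorem 1.2.

**Theorem 4.6.**

*(a) Let $1/\sqrt2<\theta\le1$ and $1/2<b<\beta$. There is $c=c(u,v,b)>0$ with the following property. For all $r\ge4$, $n=m\ge r^2$ and $\sigma>0$, there are a staggered pattern with $n_1=m_1\ge n/2$, a matrix $M\in\mathcal M(u,v)$ of rank at most $r$, and $\sigma$-sub-Gaussian noise such that, with probability one,*
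$$\|\widehat M_\lambda-M\|_F^2\ge c\,\sigma^2r^{2b}n$$
*for every $\lambda>0$ and every solution of (1).*

*(b) Let $\theta>1$ and let $\Gamma$ be the whole block $(2,2)$. There is a rank-one $M\in\mathcal M(u,v)$ of any prescribed norm such that every $\Gamma$-minimal $\widehat M$ has $\|\widehat M-M\|_F\ge\frac{\theta-1}{\sqrt2\,\gamma}\|M\|_F$.*

**Proof idea.** A small penalty fits the noise, so $\lambda$ must be at least of order $\sigma\sqrt n$. We construct a signal whose shrinkage bias on $\Gamma$ behaves like $\lambda$ times a discrete fractional integral of order $b$. That triangular matrix has Frobenius norm of order $r^b$, while its polar factor is within $\sin(\pi b/2)$ of a multiple of the identity. A signal in $\mathcal M(u,v)$ can absorb this difference when $\sin(\pi b/2)<\theta$. The proof is in Appendix C.

**Remark 4.7.** In (a), the nonzero singular values of $M$ are equal and can be taken arbitrarily large. All leverage scores are $O(r/n)$. The usual assumptions of strong, well-conditioned and incoherent factors therefore do not restore optimality.

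### 4.4 Explaining the Parameter $\theta$

**When is $\theta$ finite?** Let $M=P\Sigma Q^\top$ be a compact singular value decomposition. Split $P$ into row blocks $P_1,P_2$ and $Q$ into $Q_1,Q_2$. Weights $U,V$ exist exactly when $P_1$ and $Q_1$ have full column rank, that is, when $\operatorname{rank}M_{11}=\operatorname{rank}M$. Taking $U=P_2P_1^+$ and $V^\top=Q_2Q_1^+$ gives
$$\|U\|^2=\frac{\|P_2\|^2}{1-\|P_2\|^2},\qquad\|V\|^2=\frac{\|Q_2\|^2}{1-\|Q_2\|^2}.$$
These quantities do not involve the singular values.

**When is $\theta<1/\sqrt2$?** Suppose the factors have the same average second moments in both groups of units, and in both groups of periods. Then $P_2^\top P_2=\frac{n_2}nI$ and $Q_2^\top Q_2=\frac{m_2}mI$, so we may take
$$\theta^2=\frac{n_2m_2}{n_1m_1}.$$
For instance, (1) is optimal if 30% of the units adopt at arbitrary times in the second half of such a panel.

## 5 Method

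We now answer Q3. Weighted nuclear norms are a known correction for non-uniform random sampling (Salakhutdinov & Srebro, 2010). Here one weight suffices, and its purpose is to move $\theta$ below the threshold.

> **Algorithm 1: Rescaled nuclear norm completion**
>
> **Input:** $Y_\Omega$, the bounds $u,v$, the noise level $\sigma$, and $\delta\in(0,1)$.
>
> **S1** Let $a=\min\{1,1/(2uv)\}$ and $D_a=\operatorname{diag}(I_{n_1},aI_{n_2})$.
>
> **S2** Solve (1) for the data $D_aY$, with the penalty that Theorem 4.3 prescribes for $(au,v)$. Call the solution $\widetilde M$.
>
> **Output:** $D_a^{-1}\widetilde M$.

**Corollary 5.1.** *Let $u,v>0$ be arbitrary, let $M\in\mathcal M(u,v)$ have rank at most $r$, and let $E$ be $\sigma$-sub-Gaussian. With probability at least $1-\delta$, for all adoption times, Algorithm 1 has squared Frobenius error at most $C\sigma^2r(n+m+\log(1/\delta))$.*

*Proof.* We have $D_aM\in\mathcal M(au,v)$ with $auv\le1/2$, and $D_aE$ is $\sigma$-sub-Gaussian. Apply Theorem 4.3 and $\|D_a^{-1}\|=1/a$. ∎

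Thus the loss in Theorem 4.6 comes from the estimator (1), since a better rate is attainable on the same class.

## 6 Conclusion

Under staggered adoption, nuclear norm penalization is minimax rate-optimal for $\theta<1/\sqrt2$ and suboptimal for $\theta>1/\sqrt2$. Between $1/\sqrt2$ and $1$, the exponent of the rank in its worst-case squared error is $(4/\pi)\arcsin\theta$. Rescaling the treated rows removes the loss.

**Limitations and Future Work.** At $\theta=1/\sqrt2$ we prove optimality only up to a factor $\log^4(er)$. The noise in Theorem 4.6(a) has unequal variances, and we have not proved that lower bound for i.i.d. Gaussian noise. We have not optimized the dependence of the constants on $u$ and $v$. Entrywise error and unpenalized fixed effects are not treated.

---

## Appendix A: Proof of the Bound in Theorem 4.1

### A.1 Preliminaries

For $M\in\mathcal M(u,v)$ with weights $U,V$, all the appendices use
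$$F=\begin{pmatrix}-U^\top\\I\end{pmatrix},\qquad G=\begin{pmatrix}-V\\I\end{pmatrix}.$$
These satisfy $F^\top M=0$, $MG=0$, $\|F\|^2\le1+u^2$ and $\|G\|^2\le1+v^2$. We write $\Delta=\widehat M-M$.

### A.2 Distance from a Positive Matrix to the Nilpotent Matrices

**Lemma A.1.** *Let $1<p\le2$, let $X$ be symmetric positive definite, and let $K$ be nilpotent. Then*
$$\|(K-X)X^{p/2-1}\|_F\ge s_p\,\|X^{p/2}\|_F .$$

*Proof.* By continuity in $p$, assume $p<2$. Put $\alpha=\pi/(2p)$ and $\rho=\cos\alpha$. Let $e_1,\dots,e_d$ be orthonormal eigenvectors of $X$ with eigenvalues $x_j$. For $t>0$ define
$$z_j=\rho e^{i\alpha}x_j,\qquad D_j=|t+z_j|^2=t^2+2t\rho^2x_j+\rho^2x_j^2,$$
$$a_j=\|Ke_j\|^2-\rho^2x_j^2,\qquad g_j=\langle e_j,Ke_j\rangle-\rho^2x_j .$$
Then $\|(K+tI)e_j\|^2=D_j+a_j+2tg_j$. Nilpotency and Hadamard's inequality give
$$t^{2d}=\det(K+tI)^2\le\prod_j(D_j+a_j+2tg_j).$$
Take logarithms and use $\log(1+y)\le y$. Then subtract $\frac2t\sum_j(g_j+\rho^2x_j)=\frac2t\operatorname{tr}K=0$. We obtain
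$$0\le\sum_j\Big[\Big(\log\frac{D_j}{t^2}-\frac{2\rho^2x_j}t\Big)+\frac{a_j}{D_j}-2g_j\Big(\frac1t-\frac t{D_j}\Big)\Big].\tag{4}$$

We integrate (4) against $t^{p-1}dt$ on $(0,\infty)$. Each of the three terms is $O(1/t)$ at zero and $O(1/t^2)$ at infinity, so each is integrable. We use the standard formula
$$\int_0^\infty\frac{t^{p-2}}{t+z}\,dt=\kappa z^{p-2}\quad(\operatorname{Re}z>0),\qquad\kappa=\frac{\pi}{\sin((p-1)\pi)}>0,$$
and drop the index $j$.

The first term equals $-2\operatorname{Re}\int_0^z\frac{w\,dw}{t(t+w)}$, taken along the segment from $0$ to $z$. By Fubini's theorem its integral is $-\frac{2\kappa}p\operatorname{Re}z^p$. This is zero because $\arg z^p=\pi/2$.

For the other two terms, note that
$$\frac1D=\frac1{t\operatorname{Im}z}\operatorname{Im}\frac z{t+z},\qquad\frac1t-\frac tD=\frac1{t\operatorname{Im}z}\operatorname{Im}\frac{z^2}{t+z}.$$
Since $\sin((p-1)\alpha)=\rho$ and $\sin(p\alpha)=1$, their integrals are
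$$\kappa\frac{\operatorname{Im}z^{p-1}}{\operatorname{Im}z}=\frac{\kappa\rho^{p-1}}{s_p}x^{p-2},\qquad\kappa\frac{\operatorname{Im}z^p}{\operatorname{Im}z}=\frac{\kappa\rho^{p-1}}{s_p}x^{p-1}.$$
Thus (4) gives $\sum_jx_j^{p-2}(a_j-2x_jg_j)\ge0$. The lemma follows from
$$a_j-2x_jg_j=\|(K-X)e_j\|^2-s_p^2x_j^2.\qquad∎$$

### A.3 Proof of the Bound

Let $Z\in\partial\|\widehat M\|_1$ vanish on $\Gamma$. Put $\varepsilon=\|\Delta_\Omega\|_p$ and $D=(\Delta_\Gamma)_{22}$. Define
$$X=G^\top|\widehat M|G,\qquad X'=F^\top|\widehat M^\top|F,\qquad N=F^\top\widehat MG .$$

**Step 1: the nilpotent part.** We have $\widehat MG=\Delta G=\binom0D+\Delta_\Omega G$. Put $B=Z_{21}^\top D$ and $K=Z_{22}^\top D$, so that
$$Z^\top\binom0D=\binom BK.\tag{5}$$
By (2), $X=G^\top Z^\top\widehat MG$. Therefore
$$X=K-V^\top B+H_1,\qquad N=D+H_2,\tag{6}$$
where $H_1=G^\top Z^\top\Delta_\Omega G$ and $H_2=F^\top\Delta_\Omega G$. Both have $p$-norm at most $C\varepsilon$.

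The entry $K_{tt'}=\sum_iZ_{it}D_{it'}$ can be nonzero only if $t\le t_i<t'$ for some $i$. So $K$ is strictly upper triangular.

**Step 2: a weighted norm.** For $\eta>0$ put
$$H=|H_1|+|H_2|+\eta I,\qquad\tau=\|H\|_p,\qquad\widetilde X=X+H,\qquad\|A\|_w=\|A\widetilde X^{p/2-1}\|_F .$$
The function $x\mapsto x^{p-2}$ is operator decreasing on $(0,\infty)$. Hence $|A|\preceq\widetilde X$ implies
$$\|A\|_w^2=\operatorname{tr}\big(|A|^2\widetilde X^{p-2}\big)\le\|A\|_p^p .$$
(If $|A|$ is singular, add a multiple of $I$ to both matrices and let it tend to zero.) In particular $H$, $H_1$ and $H_2$ have weighted norm at most $\tau^{p/2}$.

By (5) and $\|Z\|\le1$, we have $\|K\|_w^2+\|B\|_w^2\le\|D\|_w^2$. By (6),
$$\|K-\widetilde X\|_w\le v\|B\|_w+2\tau^{p/2},\qquad\|D\|_w\le\|N\|_w+\tau^{p/2}.$$
Combining these three inequalities gives
$$\Big(\|K\|_w^2+v^{-2}\|K-\widetilde X\|_w^2\Big)^{1/2}\le\|N\|_w+(1+2/v)\,\tau^{p/2}.\tag{7}$$

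**Step 3: the two sides of (7).** Complete the square and apply Lemma A.1 to $\widetilde X$ and $(1+v^2)K$:
$$\|K\|_w^2+\frac{\|K-\widetilde X\|_w^2}{v^2}=\frac{\|(1+v^2)K-\widetilde X\|_w^2+v^2\|\widetilde X\|_w^2}{v^2(1+v^2)}\ge q(v)^2\,\|\widetilde X\|_p^p,$$
where
$$q(v)=\Big(\frac{s_p^2+v^2}{v^2(1+v^2)}\Big)^{1/2}.$$

For the right side, take a singular value decomposition $\widehat M=P\Sigma Q^\top$. Put $A_1=F^\top P\Sigma^{1/2}$ and $A_2=\Sigma^{1/2}Q^\top G$. Then $N=A_1A_2$, $A_1A_1^\top=X'$ and $A_2^\top A_2=X\preceq\widetilde X$. So $\|A_2\widetilde X^{-1/2}\|\le1$, and Hölder's inequality gives
$$\|N\|_w\le\|A_1\|_{2p}\,\|\widetilde X^{(p-1)/2}\|_{2p/(p-1)}=\|X'\|_p^{1/2}\,\|\widetilde X\|_p^{(p-1)/2}.$$

Insert both bounds in (7) and divide by $\|\widetilde X\|_p^{(p-1)/2}$. Use $\|\widetilde X\|_p\ge\max(\tau,\|X\|_p)$, and let $\eta\to0$. This gives
$$q(v)\,\|X\|_p^{1/2}\le\|X'\|_p^{1/2}+C\sqrt\varepsilon.\tag{8}$$

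**Step 4: the transposed inequality.** Repeat Steps 1–3 for the transposed matrices. The role of $K$ is played by $Z_{22}D^\top$. Its $(i,i')$ entry vanishes unless $t_{i'}<t_i$, so it is nilpotent. Hence
$$q(u)\,\|X'\|_p^{1/2}\le\|X\|_p^{1/2}+C\sqrt\varepsilon.\tag{9}$$
Direct expansion shows that
$$q(u)^2q(v)^2-1=\frac{(s_p^2-\theta^2)(s_p^2+\theta^2+u^2+v^2)}{\theta^2\gamma^2}.$$
Since $q(u)\le1/u$ and $q(v)\le1/v$, we get $q(u)q(v)-1\ge c(s_p-\theta)$. Now (8) and (9) bound both $\|X\|_p$ and $\|X'\|_p$ by $C\varepsilon/(s_p-\theta)^2$. The same bound holds for
$$\|N\|_p\le\|A_1\|_{2p}\|A_2\|_{2p}=(\|X\|_p\|X'\|_p)^{1/2}.$$
Finally, $\|\Delta\|_p\le\varepsilon+\|D\|_p\le\|N\|_p+C\varepsilon$. ∎

## Appendix B: Proof of Theorem 4.3

### B.1 The Error on the Observed Entries

This step follows the usual certificate argument (Candès & Recht, 2009; Grasmair et al., 2011; Koltchinskii et al., 2011).

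Let $\mathcal N=\{A:M^\top A=0,\ AM^\top=0\}$ and $\mathcal T=\mathcal N^\perp$, with orthogonal projections $\Pi_{\mathcal N}$ and $\Pi_{\mathcal T}$. Matrices in $\mathcal T$ have rank at most $2r$. We have $\|\Pi_{\mathcal N}A\|\le\|A\|$ and $\|\Pi_{\mathcal T}A\|\le2\|A\|$. For every $B$, the matrix $FBG^\top$ lies in $\mathcal N$ and has $(2,2)$ block $B$.

**Lemma B.1.** *If $\lambda\ge C_1\|E_\Omega\|$, then $\|\Delta_\Omega\|_F\le C\sqrt r\,\lambda$ and $\|\Delta\|_1\le Cr\lambda$.*

*Proof.* Write $S=\operatorname{sgn}M=PQ^\top$, where $P=\binom{P_1}{UP_1}$ and $Q=\binom{Q_1}{V^\top Q_1}$ have orthonormal columns. Then
$$(FUP_1)^\top(FUP_1)=P_1^\top U^\top U(I+U^\top U)P_1\preceq u^2P_1^\top(I+U^\top U)P_1=u^2I .$$
Similarly $\|GV^\top Q_1\|\le v$. Since $S_{22}=UP_1Q_1^\top V$, it follows that $\|FS_{22}G^\top\|\le\theta$.

Put $H=\Pi_{\mathcal N}\Delta$. The subgradient inequalities at $\widehat M_\lambda$ and at $M$ give
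$$\langle Z,\Delta\rangle\ge\|\widehat M_\lambda\|_1-\|M\|_1\ge\langle S,\Delta\rangle+\|H\|_1 .$$
With (3), this yields
$$\|\Delta_\Omega\|_F^2\le\langle E_\Omega-\lambda S,\Delta\rangle-\lambda\|H\|_1.\tag{10}$$

Let $A=\Pi_{\mathcal T}E_\Omega-\lambda S$ and $A'=A-FA_{22}G^\top$. We have $A\in\mathcal T$ and $\|A\|\le2\lambda$, so $\|A'\|_F\le(1+\gamma)\|A\|_F\le C\sqrt r\lambda$. Also $A'_{22}=0$, so $A'$ is supported on $\Omega$. The remainder
$$E_\Omega-\lambda S-A'=\Pi_{\mathcal N}E_\Omega+FA_{22}G^\top$$
lies in $\mathcal N$. Its spectral norm is at most $(1+2\gamma)\|E_\Omega\|+\theta\lambda\le\frac{1+\theta}2\lambda$. So (10) implies
$$\|\Delta_\Omega\|_F^2+\tfrac{1-\theta}2\lambda\|H\|_1\le C\sqrt r\,\lambda\,\|\Delta_\Omega\|_F .$$
This gives the first claim, and also $\|H\|_1\le Cr\lambda$.

Now let $J=\Delta-H\in\mathcal T$. For $ab\in\{11,12,21\}$, the block $J_{ab}$ has rank at most $2r$. The triangle inequality for the sum of the $2r$ largest singular values gives
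$$\|J_{ab}\|_1\le\sqrt{2r}\,\|\Delta_{ab}\|_F+\|H\|_1\le Cr\lambda,$$
because these three blocks are observed. Since $J\in\mathcal T$, we have $F^\top JG=0$, that is,
$$J_{22}=UJ_{12}+J_{21}V-UJ_{11}V.$$
So $\|J\|_1\le Cr\lambda$, and the second claim follows. ∎

### B.2 The Error on the Whole Matrix

If $\theta<1/\sqrt2=s_2$, combine Lemma B.1 with Theorem 4.1 for $p=2$.

Now let $1/\sqrt2\le\theta<1$. We use the weak-type inequality for triangular truncation (Gohberg & Krein, 1970; see Aleksandrov & Peller, 2022, Section 8):

> There is an absolute constant $C_0$ such that, for every square matrix $A$, the $j$-th singular value of its triangular part is at most $C_0\|A\|_1/j$.

The same bound holds for $A_\Omega$. To see this, order rows and columns together, placing column $t$ at position $t$ and row $i$ at position $t_i+\frac12$, with ties broken arbitrarily. Pad $A$ with zeros to a square matrix indexed by this order. Its lower triangular part is then the padded $A_\Omega$.

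By Lemma B.1, the $j$-th singular value of $\Delta_\Omega$ is therefore at most $Cr\lambda/j$. By (3) it is also at most $2\lambda$. So for $1<p\le2$,
$$\|\Delta_\Omega\|_p^p\le r(2\lambda)^p+\sum_{j>r}(Cr\lambda/j)^p\le\frac{Cr\lambda^p}{p-1}.$$
Choose $p$ by
$$\frac1p=\beta+\frac{1-\beta}{2\log(er)} .$$
Then $1+c\le p<2$, $r^{1/p}\le er^\beta$, and $s_p-\theta\ge c/\log(er)$. Theorem 4.1 gives
$$\|\Delta\|_F\le\|\Delta\|_p\le C\lambda r^\beta\log^2(er).$$

### B.3 The Noise, Uniformly over Adoption Times

For $y\in\mathbb R^m$ let
$$\xi_i(y)=\max_t\Big|\sum_{s\le t}E_{is}y_s\Big|,\qquad\nu(y)=\Big(\sum_i\xi_i(y)^2\Big)^{1/2}.$$
Then $\|E_\Omega y\|\le\nu(y)$ for every staggered pattern. Since $\nu$ is a seminorm, its maximum on the unit sphere is at most twice its maximum on a $\frac12$-net. Such a net exists with at most $5^m$ points.

Fix a unit vector $y$. Doob's maximal inequality for the exponential of the partial sums gives $\mathbb P(\xi_i>x)\le2e^{-x^2/(2\sigma^2)}$. Hence $\mathbb Ee^{\xi_i^2/(4\sigma^2)}\le3$. The rows are independent, so Markov's inequality and a union bound over the net show that, with probability at least $1-\delta$,
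$$\sup_\Omega\|E_\Omega\|^2\le16\sigma^2\big(n\log3+m\log5+\log(1/\delta)\big)\le36\sigma^2\big(n+m+\log(1/\delta)\big).$$
This completes the proof of Theorem 4.3. ∎

## Appendix C: Proofs of the Lower Bounds

### C.1 A Large Triangular Matrix

Let $\operatorname{clip}(A)$ be obtained from $A$ by replacing each singular value $x$ by $\min(x,1)$. Then $\operatorname{clip}(A)\in\partial\|A-\operatorname{clip}(A)\|_1$.

**Lemma C.1.** *Let $0<b<1$ and $\theta>\sin(\pi b/2)$. There is $c=c(b,\theta)>0$ such that, for every $d\ge2$, there are a strictly upper triangular $N\in\mathbb R^{d\times d}$ and a lower triangular $\Lambda$ with*
$$\|N\|_F\ge c\,d^b,\qquad\|\operatorname{clip}(N)-\Lambda\|\le\theta .$$

*Proof.* Put $\varphi=\pi b/2$ and $\epsilon=(\theta-\sin\varphi)/3$. Let $S$ be the $d\times d$ upper shift. For parameters $0<a'\le a$ and $0<\eta<b$, to be chosen independently of $d$, set
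$$f(z)=a(1-z)^{-\eta}+a'(1-z)^{-b},\qquad A=f(S),\qquad N=A-(a+a')I .$$
The matrix $N$ is strictly upper triangular. Both summands of $f$ have positive Taylor coefficients. For $j\ge1$, the $j$-th coefficient of $(1-z)^{-b}$ is
$$b\prod_{l=2}^j\Big(1-\frac{1-b}l\Big)\ge b\prod_{l=2}^j\Big(1-\frac1l\Big)^{1-b}=bj^{b-1}.$$
So every entry of $N$ above the diagonal is at least $a'bd^{b-1}$, and $\|N\|_F\ge a'bd^b/2$.

We will use one fact about Toeplitz matrices. If $g$ is analytic in the unit disc and $\xi\in\mathbb C^d$ is a unit vector, then
$$\xi^*g(S)\xi=\lim_{\varrho\uparrow1}\frac1{2\pi}\int_0^{2\pi}g(\varrho e^{i\omega})\Big|\sum_l\xi_le^{-il\omega}\Big|^2d\omega.\tag{11}$$
Hence $\xi^*g(S)\xi$ lies in the closed convex hull of the values of $g$.

**Step 1: the polar factor of $A$.** The values of $f$ lie in the sector $|\arg z|\le\varphi$. By (11), so does every $\xi^*A\xi$. The matrix $A$ is invertible, so $A=O|A|$ with $O$ orthogonal.

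If $O\xi=e^{i\psi}\xi$, then $\xi^*A\xi=e^{i\psi}\,\xi^*|A|\xi$, and so $|\psi|\le\varphi$. This implies $|e^{i\psi}-\cos\varphi|\le\sin\varphi$. Therefore $\|O-(\cos\varphi)I\|\le\sin\varphi$. Since $\operatorname{clip}(A)=O\operatorname{clip}(|A|)$, we get
$$\|\operatorname{clip}(A)-\cos\varphi\cdot\operatorname{clip}(|A|)\|\le\sin\varphi.\tag{12}$$

**Step 2: removing the diagonal.** For real $x$,
$$\max(-1,\min(x,1))=\frac2\pi\int_0^\infty\sin(\omega x)\frac{\sin\omega}{\omega^2}\,d\omega .$$
Applied to $\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$, this function has upper right block $\operatorname{clip}(A)$, and likewise for $N$. Symmetric matrices satisfy $\|\sin B-\sin B'\|\le\min(2,\|B-B'\|)$. As $\|A-N\|\le2a$, we obtain
$$\|\operatorname{clip}(N)-\operatorname{clip}(A)\|\le\frac2\pi\int_0^\infty\min(2,2a\omega)\frac{|\sin\omega|}{\omega^2}\,d\omega.\tag{13}$$
The right side tends to zero with $a$. Fix $a$ so that it is at most $\epsilon$.

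**Step 3: a polynomial approximation.** Let $R=(I+A)^{-1}$. It is upper triangular, and $\|R\|\le1$ because $A+A^\top\succeq0$. Since $A=(I-R)R^{-1}$,
$$(I+|A|^2)^{-1}=R\,T^{-1}R^\top,\qquad T=R^\top R+(I-R)^\top(I-R),\qquad\tfrac12I\preceq T\preceq5I .$$
Moreover $\operatorname{clip}(|A|)=h\big((I+|A|^2)^{-1}\big)$, where $h(y)=\min(1,\sqrt{1/y-1})$ extends continuously to $[0,1]$.

Approximate $h$ uniformly by a polynomial on $[0,1]$, and then approximate $1/x$ by a polynomial on $[\frac12,5]$. This gives a real polynomial $w$ in two noncommuting variables, depending only on $\epsilon$, such that
$$\|\operatorname{clip}(|A|)-w(R,R^\top)\|\le\epsilon.\tag{14}$$
A fixed polynomial is Lipschitz on pairs of contractions. So there is $\zeta>0$, depending only on $\epsilon$, such that
$$\|R-R^\top\|\le2\zeta\quad\Longrightarrow\quad\|w(R,R^\top)-w(R^\top,R^\top)\|\le\epsilon.\tag{15}$$

**Step 4: $R$ is nearly symmetric.** We have $R=g(S)$ for $g=1/(1+f)$. By (11), $\|R-R^\top\|\le2\sup_{|z|<1}|\operatorname{Im}g(z)|$. Since $\operatorname{Re}f\ge0$,
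$$|\operatorname{Im}g|\le\min(1/|f|,\ |\arg f|).$$
Fix $\eta<\min(b,\zeta/\pi)$, and split the disc in two parts.

- Suppose $|1-z|\le(a\zeta)^{1/\eta}$. The arguments of the two summands of $f$ differ by less than $\pi/2$, so $|f(z)|\ge a|1-z|^{-\eta}\ge1/\zeta$.
- On the rest of the disc, $f(z)/(a(1-z)^{-\eta})\to1$ uniformly as $a'\to0$. Since $|\arg(1-z)^{-\eta}|\le\zeta/2$, we can fix $a'$ so that $|\arg f|\le\zeta$ there.

Thus $\|R-R^\top\|\le2\zeta$.

Take $\Lambda=\cos\varphi\cdot w(R^\top,R^\top)$, which is lower triangular. By (12)–(15), $\|\operatorname{clip}(N)-\Lambda\|\le\sin\varphi+3\epsilon=\theta$. ∎

### C.2 The Shrinkage Bias

**Lemma C.2.** *Let $\theta<1$, $0<b<\beta$ and $d\ge2$. There are a staggered $3d\times3d$ pattern, a matrix $M_0\in\mathcal M(u,v)$ of rank $2d$, and $\lambda_0\in(0,1]$ such that every solution of (1) with $Y=M_0$ satisfies*
$$\|\widehat M_\lambda-M_0\|_F\ge\begin{cases}c\,d^b\lambda,&\lambda\le\lambda_0,\\ \lambda_0,&\lambda>\lambda_0.\end{cases}$$
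*Here $c>0$ depends only on $b$ and $\theta$.*

*Proof.* **The instance.** Let $n_1=m_1=2d$ and $n_2=m_2=d$. Let $\Gamma$ be the strict upper triangle of block $(2,2)$. Take $N$ and $\Lambda$ from Lemma C.1, and put $W=\operatorname{clip}(N)$. The contraction $O_0=(\Lambda-W)/\theta$ is the upper left block of its Halmos dilation, the orthogonal matrix
$$\bar O=\begin{pmatrix}O_0&(I-O_0O_0^\top)^{1/2}\\(I-O_0^\top O_0)^{1/2}&-O_0^\top\end{pmatrix}.$$
Let $U=u\,(I_d\ \ 0)$ and $V=v\,(I_d\ \ 0)^\top$, and define
$$P=\binom IU(I+U^\top U)^{-1/2},\qquad Q=\binom I{V^\top}(I+VV^\top)^{-1/2},\qquad M_0=P\bar OQ^\top .$$
Then $M_0\in\mathcal M(u,v)$ has rank $2d$, and $\operatorname{sgn}M_0=M_0$.

Put $F_0=F/\sqrt{1+u^2}$ and $G_0=G/\sqrt{1+v^2}$. The matrices $(P\ F_0)$ and $(Q\ G_0)$ are orthogonal. The matrix
$$Z_*=M_0+F_0WG_0^\top$$
has $(2,2)$ block $(\theta O_0+W)/\gamma=\Lambda/\gamma$, so it vanishes on $\Gamma$.

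**The limit problem.** Write $\widehat M_\lambda=M_0+\lambda\Xi_\lambda$. Then $\Xi_\lambda$ minimizes
$$\Phi_\lambda(\Xi)=\tfrac12\|\Xi_\Omega\|_F^2+\frac{\|M_0+\lambda\Xi\|_1-\|M_0\|_1}\lambda .$$
As $\lambda\downarrow0$, the second term tends to the directional derivative of the nuclear norm. So $\Phi_\lambda$ converges pointwise to
$$\Phi_0(\Xi)=\tfrac12\|\Xi_\Omega\|_F^2+\langle M_0,\Xi\rangle+\|F_0^\top\Xi G_0\|_1 .$$
A matrix $\Xi$ minimizes $\Phi_0$ exactly when
$$\Xi_\Omega+M_0+F_0W'G_0^\top=0\quad\text{for some }W'\in\partial\|F_0^\top\Xi G_0\|_1.\tag{16}$$
Consider
$$\Xi_*=-Z_*+\gamma\begin{pmatrix}0&0\\0&N\end{pmatrix}.$$
It has $(\Xi_*)_\Omega=-Z_*$ and $F_0^\top\Xi_*G_0=N-W$. So it satisfies (16) with $W'=W$.

**Uniqueness.** By strict convexity of the quadratic term, any other minimizer agrees with $\Xi_*$ on $\Omega$. It therefore has the same form, with a strictly upper triangular $N'$ in place of $N$. By (16), $W$ is a subgradient at $N'-W$ as well as at $N-W$.

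Put $D=N-N'$ and $\Sigma=|N-W|-|N'-W|$. Then $\Sigma$ is symmetric, and (2) gives $W^\top D=\Sigma$ and $D=W\Sigma$. Hence
$$\Lambda^\top D=(W+\theta O_0)^\top D=B\Sigma,\qquad B=I+\theta O_0^\top W .$$
The left side is strictly upper triangular, so $B\Sigma$ is nilpotent. Also $x^\top Bx\ge(1-\theta)\|x\|^2$ for all $x$, so $B$ is invertible.

If $B\Sigma\ne0$, there is $x$ with $B\Sigma x\ne0$ and $(B\Sigma)^2x=0$. Then $\Sigma B\Sigma x=0$, so $(\Sigma x)^\top B(\Sigma x)=0$. This forces $\Sigma x=0$, a contradiction. Thus $\Sigma=0$ and $N'=N$.

**Conclusion.** Pointwise convergence of finite convex functions is uniform on compact sets. Since $\Phi_0$ has a unique minimizer, all minimizers of $\Phi_\lambda$ converge to $\Xi_*$ as $\lambda\downarrow0$. We have $\|\Xi_*\|_F\ge\gamma\|N\|_F$ and $\gamma>1$. So there is $\lambda_0\le1$ such that $\|\Xi_\lambda\|_F\ge\|N\|_F\ge cd^b$ for all $\lambda\le\lambda_0$.

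Now let $\lambda>\lambda_0$. If $\widehat M_\lambda\ne0$, then $\|Z\|=1$ in (3), so the error is at least $\lambda$. If $\widehat M_\lambda=0$, the error is $\|M_0\|_F\ge1$. ∎

### C.3 Sharpness in Theorem 4.1

Let $\theta>s_p$. Decreasing $u$ shrinks the class, so we may assume $s_p<\theta<1$. Choose $b\in(1/p,\beta)$ and apply Lemma C.2 with $\lambda=\lambda_0$. Then $\|\Delta\|_p\ge\|\Delta\|_F\ge cd^b\lambda$. On the other hand, (3) gives $\|\Delta_\Omega\|_p=\lambda\|Z\|_p\le(3d)^{1/p}\lambda$. The ratio tends to infinity with $d$. ∎

### C.4 Proof of Theorem 4.6

**(a)** As above, we may assume $\theta<1$. Put $d=\lfloor r/2\rfloor$, $k=\lfloor n/(6d)\rfloor\ge1$ and $n_0=n-3dk\ge n/2$. Let $J=I_{3d}\otimes\mathbf 1_k/\sqrt k$, which has orthonormal columns. For a large number $L$, define
$$M=\begin{pmatrix}0&0\\0&L\,JM_0J^\top\end{pmatrix},\qquad E=\begin{pmatrix}E_0&0\\0&0\end{pmatrix},$$
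where $E_0$ is $n_0\times n_0$ with independent uniform $\pm\sigma$ entries.

The first $n_0$ rows are controls, and the first $n_0$ columns are pre-treatment periods. On the remaining rows and columns, use the split and pattern of Lemma C.2, with each entry enlarged to a $k\times k$ cell. This pattern is staggered. Replication and zero padding preserve the rank and the norms of the weights. So $M\in\mathcal M(u,v)$, and $M$ has rank $2d\le r$.

*Case 1: $\lambda\le\sigma\sqrt{n_0}/2$.* Restrict (3) to the first $n_0$ rows and columns. Since $\|Z\|\le1$ and $n\ge r^2$,
$$\|\Delta\|_F\ge\sigma n_0-\lambda\sqrt{n_0}\ge\sigma n/4\ge\sigma r\sqrt n/4 .$$

*Case 2: $\lambda>\sigma\sqrt{n_0}/2$.* Let $\Pi$ be the orthogonal projection onto matrices of the form $A_0\oplus JA_1J^\top$. It fixes $Y$ and $M$, and it commutes with $A\mapsto A_\Omega$. It is a compression to two orthogonal diagonal blocks, so it does not increase the nuclear norm. Hence $\Pi\widehat M_\lambda$ also solves (1), and its error is no larger than that of $\widehat M_\lambda$.

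On the range of $\Pi$, the objective separates in $A_0$ and $A_1$. So $A_1/L$ solves the problem of Lemma C.2 with penalty $\lambda/L$. Therefore
$$\|\Delta\|_F\ge\min(cd^b\lambda,\ L\lambda_0).$$
For $L\ge\sigma r\sqrt n/\lambda_0$, this is at least $c'\sigma r^b\sqrt n$ with $c'=c'(u,v,b)>0$. The two cases prove (a).

**(b)** Take $M=\binom{x_1}{x_2}\binom{y_1}{y_2}^\top$ with $\|x_2\|=u\|x_1\|$ and $\|y_2\|=v\|y_1\|$. Then $M\in\mathcal M(u,v)$, $\|M_{22}\|_F=\theta\|M_{11}\|_F$ and $\|M\|_F=\gamma\|M_{11}\|_F$.

By (2), $\widehat M=Z\widehat M^\top Z$. Since $Z_{22}=0$, this gives $\widehat M_{22}=Z_{21}\widehat M_{11}^\top Z_{12}$, and so $\|\widehat M_{22}\|_F\le\|\widehat M_{11}\|_F$. Consequently
$$(\theta-1)\|M_{11}\|_F\le\|\Delta_{11}\|_F+\|\Delta_{22}\|_F\le\sqrt2\,\|\Delta\|_F .\qquad∎$$
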